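# Calibrated Multi-Task Learning: Convergence by Completing a Square

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence guarantee for NC-CMTL, the multi-task regression method of Nie, Hu and Li. The guarantee says that the objective decreases, that successive iterates approach each other, and that limit points are stationary. Existing analyses of such re-weighted methods use von Neumann's trace inequality or the concavity and calculus of spectral functions. We write the regularizer as a log-determinant and the weight matrix in closed form. The key estimate then reduces to $\log x\le x-1$ and the nonnegativity of a square, and each conclusion follows in a few lines. The proof applies with or without smoothing. As in the original, stationarity concerns limit points at which the weights exist, and an example shows that this condition cannot be dropped.

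**KEYWORDS:** Multi-task learning, re-weighted least squares, majorization, log-determinant.

## 1 INTRODUCTION

A common way to share information among $K$ regression tasks is to encourage their coefficient matrix $W\in\mathbb R^{d\times K}$ to have low rank. Nie, Hu and Li [14] combined a logarithmic rank surrogate [16] with a square-root loss, which adapts to the noise level of each task [9]. They solved the resulting model, NC-CMTL, by a re-weighted least squares method.

Their main theoretical result has three parts [14, Theorems 1–3]: the objective is non-increasing, $\|W^t-W^{t+1}\|\to0$, and a limit point of the iterates is stationary. The argument treats the regularizer one eigenvalue at a time. It therefore has to differentiate eigenvalues and compare the ordered spectra of different matrices. Neither step is necessary. We make three contributions.

- We prove the majorization behind the method by completing a square, with no eigenvectors and no theorem on trace functions.
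- We derive all three parts from this one inequality, with an explicit constant in the descent estimate. The gradient of the regularizer never has to be computed.
- We show that the implicit hypothesis of the third part, that the weights exist at the limit, cannot be omitted.

Sect. 2 reviews earlier proofs and restates the model, and Sect. 3 describes the algorithm. The proof is in Sect. 4, the example is in Sect. 5, and Sect. 6 concludes.

**Notation.** The $i$-th column of $W$ is $w_i$. We write $\|\cdot\|_2$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $A^{1/2}$ is the positive semidefinite square root.

## 2 RELATED WORK AND THE MODEL

### 2.1 Formulation and Related Work

For data $X_i\in\mathbb R^{n_i\times d}$, $y_i\in\mathbb R^{n_i}$ and a parameter $\mu>0$, NC-CMTL is the problem

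$$\min_W\ \sum_{i=1}^K\|X_iw_i-y_i\|_2+\mu\sum_{j=1}^d\log\big(1+\sigma_j(W)\big).\tag{1}$$

The regularizer is $\operatorname{Tr}r(WW^T)$ with $r(x)=\log(1+\sqrt x)$. Analyses of re-weighted methods for such regularizers, which go back to [2, 5, 13], revolve around the tangent inequality

$$\operatorname{Tr}r(B)\le \operatorname{Tr}r(A)+\operatorname{Tr}\big[r'(A)(B-A)\big].\tag{2}$$

In [14], inequality (2) is obtained from von Neumann's trace inequality. A second computation, which uses the trace inequality three more times, shows that the steps vanish. Stationarity rests on a formula for the derivative of an eigenvalue, which holds only for simple eigenvalues.

The shortest earlier route that we know is that of Lu, Lin and Yan [11]; see also [15] and, recently, [7, Appendix B.3.1]. It obtains (2) from the concavity of $\operatorname{Tr}r(\cdot)$ and the formula for its gradient, so the matrix analysis is carried by these two results. One can also prove (2) as Klein's inequality, by expanding $A$ and $B$ in their two eigenbases [3]. These routes handle every concave $r$. Ours is specific to the regularizer in (1), which is the subject of the theorems in [14].

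The ideas that we combine are classical. Linearizing a log-determinant is the heuristic of Fazel, Hindi and Boyd [4]. The square that we complete is a weighted form of the one behind the variational formula for the trace norm [2, 5]. The passage from a touching upper bound to descent and stationarity is standard in majorization-minimization [8, 12]. Our observation is that the first two ideas together produce exactly the weight matrix of [14], so that no general spectral result is needed.

### 2.2 The Model in Determinant Form

Fix $\varepsilon_1,\varepsilon_2\ge0$ and put

$$S(W)=(WW^T+\varepsilon_1I)^{1/2},\qquad s_i(W)=\big(\|X_iw_i-y_i\|_2^2+\varepsilon_2^2\big)^{1/2},$$

$$\mathcal P(W)=\sum_{i=1}^K s_i(W)+\mu\log\det\big(I+S(W)\big)\ \ge 0.\tag{3}$$

For $\varepsilon_1=\varepsilon_2=0$ this is the objective in (1). For $\varepsilon_1,\varepsilon_2>0$ it is the smoothed objective of [14, footnote 1].

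Call $W$ **regular** if $S(W)\succ0$ and every $s_i(W)>0$. These are exactly the points at which the weights and gradient formulas of [14, Eqs. (12)–(15)] are defined. With smoothing, every $W$ is regular.

The regular points form an open set on which $S$, $s_i$ and $\mathcal P$ are real analytic. For $S$ this follows from the inverse function theorem. Indeed, squaring is a bijection of the positive definite cone, and its derivative $E\mapsto SE+ES$ is injective because $\operatorname{Tr}[E(SE+ES)]=2\operatorname{Tr}(ESE)>0$ for symmetric $E\neq0$.

## 3 OPTIMIZING THE MODEL

The weight matrix of [14] is $D=r'(WW^T+\varepsilon_1I)$. Since $r'(x)=1/\big(2(\sqrt x+x)\big)$, it equals $\frac12(S+S^2)^{-1}$. Their algorithm therefore reads as follows.

> **Algorithm 1** (Nie, Hu and Li [14])
>
> Start from $w_i^0=X_i^Ty_i$. For $t=0,1,2,\dots$:
>
> 1. Set $S_t=S(W^t)$, $\ s_i^t=s_i(W^t)$ and $D^t=\frac12(S_t+S_t^2)^{-1}$.
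> 2. Let $W^{t+1}$ minimize
> $$\mathcal F_t(W)=\sum_{i=1}^K\frac{\|X_iw_i-y_i\|_2^2}{2s_i^t}+\mu\operatorname{Tr}(D^tWW^T).$$

A step is defined exactly when $W^t$ is regular, so a sequence generated by the algorithm consists of regular points. Sect. 4 does not use the particular starting point.

The quadratic $\mathcal F_t$ separates over columns, and its Hessian in $w_i$ is

$$H_i^t=X_i^TX_i/s_i^t+\mu(S_t+S_t^2)^{-1}\succ0.$$

Write $\Delta^t=W^t-W^{t+1}$, with columns $\delta_i^t$. Expanding $\mathcal F_t$ about its minimizer gives

$$\mathcal F_t(W^t)-\mathcal F_t(W^{t+1})=\frac12\sum_{i=1}^K(\delta_i^t)^TH_i^t\delta_i^t,\qquad \nabla_{w_i}\mathcal F_t(W^t)=H_i^t\delta_i^t.\tag{4}$$

## 4 THEORETICAL ANALYSIS

One lemma is needed. The three theorems after it are numbered as in [14].

**Lemma 1.** *For every $W$,*

$$\mathcal P(W)-\mathcal P(W^t)\le\mathcal F_t(W)-\mathcal F_t(W^t).$$

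*Proof.* Write $S=S(W)$, $T=S_t$, $D=D^t$ and $E=S-T$. By the definition of $D$, we have $(I+T)^{-1}=DT+TD$. The matrix $(I+T)^{-1}(I+S)=I+(I+T)^{-1}E$ is similar to a positive definite matrix, so $\log x\le x-1$ applies to its eigenvalues. Hence

$$\begin{aligned}\log\frac{\det(I+S)}{\det(I+T)}&\le\operatorname{Tr}\big[(I+T)^{-1}E\big]=\operatorname{Tr}\big[D(TE+ET)\big]\\&\le\operatorname{Tr}\big[D(TE+ET+E^2)\big]=\operatorname{Tr}\big[D(S^2-T^2)\big],\end{aligned}\tag{5}$$

where the added term is $\operatorname{Tr}(EDE)\ge0$. In the same way, $(s_i-s_i^t)^2\ge0$ with $s_i=s_i(W)$ gives

$$s_i-s_i^t\le\frac{s_i^2-(s_i^t)^2}{2s_i^t}.\tag{6}$$

Sum (6) over $i$ and add $\mu$ times (5). The constants $\varepsilon_1,\varepsilon_2$ cancel in the differences of squares, and the right side becomes $\mathcal F_t(W)-\mathcal F_t(W^t)$. □

**Theorem 1.** *No step of Algorithm 1 increases the objective. More precisely,*

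$$\mathcal P(W^t)-\mathcal P(W^{t+1})\ge\frac\mu2\,e^{-2\mathcal P(W^t)/\mu}\,\|\Delta^t\|_F^2.$$

*Proof.* For any $W$, all eigenvalues of $I+S(W)$ are at least $1$, so

$$\|W\|_2\le\|I+S(W)\|_2\le\det\big(I+S(W)\big)\le e^{\mathcal P(W)/\mu}.\tag{7}$$

Thus $H_i^t\succeq\mu(I+S_t)^{-2}\succeq\mu e^{-2\mathcal P(W^t)/\mu}I$. Now take $W=W^{t+1}$ in Lemma 1 and use (4). □

**Theorem 2.** *The sequence $\{W^t\}$ is bounded and $\sum_t\|\Delta^t\|_F^2<\infty$. In particular, $\|W^t-W^{t+1}\|_F\to0$.*

*Proof.* Theorem 1 gives $\mathcal P(W^t)\le\mathcal P(W^0)$, so the sequence is bounded by (7). With $\alpha=\frac\mu2e^{-2\mathcal P(W^0)/\mu}$, it also gives

$$\alpha\|\Delta^t\|_F^2\le\mathcal P(W^t)-\mathcal P(W^{t+1}).\tag{8}$$

Summing over $t$ yields $\alpha\sum_t\|\Delta^t\|_F^2\le\mathcal P(W^0)$. □

**Theorem 3.** *Every regular limit point $W^\ast$ of $\{W^t\}$ satisfies $\nabla\mathcal P(W^\ast)=0$. In particular, with smoothing every limit point is stationary.*

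*Proof.* Lemma 1 says that $\mathcal F_t-\mathcal P$ is minimized at $W^t$, so its gradient vanishes there. By (4),

$$\nabla_{w_i}\mathcal P(W^t)=H_i^t\delta_i^t.\tag{9}$$

Along a subsequence converging to the regular point $W^\ast$, the left side tends to $\nabla_{w_i}\mathcal P(W^\ast)$ and $H_i^t$ has a finite limit. Since $\delta_i^t\to0$ by Theorem 2, the right side tends to $0$. □

This completes the proof of the guarantee of [14]. The remaining results are additions to it.

### 4.1 Extension to Convergence of the Whole Sequence

Theorem 2 of [14] uses the word "convergent" to mean $\|W^t-W^{t+1}\|\to0$, which is what we have proved. This property alone does not give a limit. However, (8) and (9) allow the standard argument of Absil, Mahony and Andrews [1].

That argument uses Łojasiewicz's inequality [10]: if $f$ is real analytic near $x^\ast$, then there are $c,\rho>0$ and $\theta\in(0,1)$ such that $|f(x)-f(x^\ast)|^{1-\theta}\le c\|\nabla f(x)\|$ whenever $\|x-x^\ast\|\le\rho$.

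**Corollary 1.** *If $\{W^t\}$ has a regular limit point $W^\ast$, then $W^t\to W^\ast$. In particular, the smoothed algorithm always converges to a stationary point.*

*Proof.* The numbers $g_t=\mathcal P(W^t)-\mathcal P(W^\ast)$ decrease to $0$. Apply Łojasiewicz's inequality to $\mathcal P$ on a closed ball $B$ of radius $\rho$ about $W^\ast$, small enough to contain only regular points. The Hessians $H_i^t$ are uniformly bounded for $W^t\in B$, so (9) gives $g_t^{1-\theta}\le C\|\Delta^t\|_F$ there, for some constant $C>0$. If $W^t\in B$ and $g_t>0$, the concavity of $x^\theta$ and (8) give

$$g_t^\theta-g_{t+1}^\theta\ge\theta g_t^{\theta-1}(g_t-g_{t+1})\ge\kappa\|\Delta^t\|_F,\qquad\kappa=\theta\alpha/C.$$

If $g_t=0$, then $\Delta^t=0$ by (8), and the outer inequality still holds.

Choose $t_0$ with $\|W^{t_0}-W^\ast\|_F+g_{t_0}^\theta/\kappa<\rho$. By induction and telescoping, all later iterates lie in $B$ and $\sum_{t\ge t_0}\|\Delta^t\|_F\le g_{t_0}^\theta/\kappa$. The sequence is therefore Cauchy, and its limit is $W^\ast$. □

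## 5 AN EXAMPLE WITHOUT SMOOTHING

The proof of Theorem 3 in [14] evaluates the weights and the gradient at the limit, so it presupposes a regular limit point. One might hope that other limit points are stationary in a generalized sense. This is false, even for the prescribed initialization. The column space of the iterates can freeze before it reaches the right position. Krämer [6, Example 3.11] found a related failure for affinely constrained log-det minimization.

**Proposition 1.** *Let $d=K=2$, $\mu=1$, $\varepsilon_1=\varepsilon_2=0$, and*

$$X_1=\begin{pmatrix}1&0\\ 1/2&-1\\0&0\end{pmatrix},\quad y_1=\begin{pmatrix}8\\0\\1\end{pmatrix},\quad X_2=\begin{pmatrix}0&\eta\end{pmatrix},\quad y_2=1.$$

*For all sufficiently small $\eta>0$, every iterate of Algorithm 1 is regular. Yet at every limit point, $\mathcal P$ has a negative directional derivative and $0$ is not a Clarke subgradient.*

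*Proof.* Constants in $O(\cdot)$ are independent of $\eta$ and of the iteration index. Write $w_1=(a,b)^T$, so that

$$s_1=\sqrt{(a-8)^2+(a/2-b)^2+1},\qquad s_2=|1-\eta W_{22}|.$$

We have $W^0=\operatorname{diag}(8,\eta)$ and $\mathcal P(W^0)=\sqrt{17}+1+\log9+O(\eta)<7.5$. On the set $\Omega=\{\mathcal P\le7.5\}$, inequality (7) bounds $\|W\|_2$ and $\|I+S(W)\|_2$ by $e^{7.5}$. For small $\eta$, points of $\Omega$ therefore satisfy $\frac12\le s_2\le\frac32$, hence $1\le s_1\le7$ and $a\ge1$.

*The iterates.* Suppose that $W^0,\dots,W^t$ are regular. By Theorem 1, the points $W^0,\dots,W^{t+1}$ lie in $\Omega$. For $k\le t$, the equation $\nabla\mathcal F_k(W^{k+1})=0$ reads

$$W^{k+1}=S_k(I+S_k)Z^k,\qquad z_i^k=X_i^T(y_i-X_iw_i^{k+1})/s_i^k.\tag{10}$$

Here $z_1^k=O(1)$ and $z_2^k=(0,\zeta_k)^T$ with $\eta/3\le|\zeta_k|\le3\eta$. Since $\det S_k=|\det W^k|$, taking determinants gives $|\det W^{k+1}|\le\frac12|\det W^k|$ for small $\eta$. Thus $\det S_k\le8\eta\,2^{-k}$.

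The vector $q=S_k^{-1}w_1^k$ has length one, because $S_k^{-1}W^k$ is orthogonal. Consequently

$$\left|\frac{b_{k+1}}{a_{k+1}}-\frac{b_k}{a_k}\right|\le\big|\det[w_1^k,\,w_1^{k+1}]\big|=\det S_k\cdot\big|\det[q,\,(I+S_k)z_1^k]\big|=O(\eta\,2^{-k}).$$

As $b_0=0$, summing gives $b_{t+1}=O(\eta)$. Moreover, by (10),

$$(z_1^t)^Tw_1^{t+1}=(w_1^{t+1})^T(S_t+S_t^2)^{-1}w_1^{t+1}\ge e^{-15}.$$

If $Z_{11}^t$ were zero, the left side would be $Z^t_{21}b_{t+1}=O(\eta)$, which is impossible for small $\eta$. So $\det Z^t=Z_{11}^t\zeta_t\ne0$, and $W^{t+1}$ is regular. By induction, all iterates are regular, $b_t=O(\eta)$ and $\det W^t\to0$.

*The limit points.* Any limit point $W^\ast$ lies in $\Omega$, is singular, and has $b=O(\eta)$. The loss $\mathcal L=s_1+s_2$ is smooth near $W^\ast$. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. The regularizer is locally Lipschitz and is unchanged by the rotations $W\mapsto e^{\tau J}W$. Hence the derivative of $\mathcal P$ at $W^\ast$ in the direction $JW^\ast$ is

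$$\langle\nabla\mathcal L(W^\ast),JW^\ast\rangle=-\frac{a^2}{2s_1}+O(\eta)\le-\frac1{14}+O(\eta)<0.$$

The same invariance gives $\langle\nabla\mathcal P(W),JW\rangle=\langle\nabla\mathcal L(W),JW\rangle$ at all nearby points where $\mathcal P$ is differentiable. A Clarke subgradient $G$ at $W^\ast$ is a convex combination of limits of such gradients. It therefore satisfies $\langle G,JW^\ast\rangle<0$, and so $G\neq0$. □

## 6 CONCLUSION

The convergence guarantee for NC-CMTL follows from the computation (5) and the expansion of a quadratic about its minimizer. The same estimates give convergence of the whole sequence whenever one limit point is regular, which is always the case with smoothing. Without smoothing, the method can stall at rank-deficient points that are not stationary. Whether an unsmoothed run with no regular limit point must have a single limit is settled neither here nor in [14].
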